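# How Many Individuals Does a Memoryless Search Heuristic Need in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study search heuristics for Dueling Bandits that sample arms uniformly at random and whose only memory is their population. Suppose that one of the $n$ arms, the Condorcet winner, beats every other arm with probability at least $1/2+\delta$, for a known $\delta\le 1/4$. The (1+1) EA may hold this arm with stationary probability only $O(1/n)$. We determine the population size needed to raise this probability to $1-1/n$, for heuristics that make one duel per iteration and observe only its outcome. A well-mixed population needs $\Theta(\log(n)/\delta)$ individuals. With population structure, $\Theta(\log\log n+\log(1/\delta))$ individuals are necessary and sufficient. This size is attained by a fixed network of (1+1) EAs, whose error decreases doubly exponentially in its size. For constant $\delta$, constant error and any constant $\gamma>0$, a network with $O(\log\log n)$ individuals needs only $O(n^{1+\gamma})$ duels.

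Without a Condorcet winner, exponentially larger populations are required. For the stationary distribution to approximate a von Neumann winner to any fixed nontrivial accuracy, $\Omega((\log n)^{1/3})$ individuals are necessary in the worst case, even with arbitrarily many duels per iteration. Conversely, $O(\log n)$ individuals and one duel per iteration suffice.

## 1 Introduction

An evolutionary algorithm (EA) stores what it has learned in its population. When comparisons are noisy, exploration puts this knowledge at risk, since a new individual may displace a better one by luck. It is therefore natural to ask how large a population must be to keep exploring and still retain the best option.

*Dueling Bandits* [3] isolate this question. There are $n$ options, called arms, and the only feedback is the random winner of a duel between two of them. Such feedback also drives recent evolutionary methods that use a language model as the judge [13]. Brandt, Hammer, Kötzing and Sander [5] analyzed search heuristics in this setting. Suppose that a *Condorcet winner* beats every other arm with probability at least $1-p>1/2$, and let $r=p/(1-p)$. They showed that, in the worst case, the (1+1) EA holds this arm with stationary probability

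$$
\frac{1}{1+(n-1)\,r^{E}} \tag{1}
$$

with $E=1$. For constant $p$, this is $O(1/n)$. They gave two remedies: counting wins over repeated duels, and maintaining a pheromone value for each arm. Both add numerical memory to the algorithm. We ask what a population achieves on its own.

Earlier work treats related questions. Gießen and Kötzing [9] showed that populations make specific EAs robust to noise. Saad, Thuot and Verzelen [18] study the number of duels needed to identify a Condorcet winner with unrestricted memory. The streaming algorithms of Assadi and Wang [2] store very few arms, but they also keep counters. Hellman and Cover [12] determined the best error of a finite automaton that tests two hypotheses. An automaton can read its own state, however, while a heuristic that only sees duels cannot even tell whether two of its individuals are equal. We call such heuristics *blind*.

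In Section 3 we bound the exponent $E$ in (1) for a population of $\mu$ individuals and one duel per iteration. Blind heuristics have $E\le 2^\mu-1$. If the population is also well-mixed, the best exponent is exactly $\mu$.

Our main result, in Section 4, is that an exponential exponent can be attained. We connect $3\ell+1$ copies of the (1+1) EA, each of which takes its challengers from other copies or from random sampling, with fixed probabilities. Theorem 4.2 shows that this network achieves $E=(3/2)^\ell$. Thus, for constant $p$, the smallest successful blind population has size $\Theta(\log\log n)$. Theorem 4.6 adds a time bound. For constant $p$ and constant error, $O(\log\log n)$ individuals succeed within $O(n^{1+\gamma})$ duels for any fixed $\gamma>0$, and $O((\log\log n)^2)$ individuals succeed within the optimal $O(n)$ duels.

That population structure can amplify selection is the starting point of evolutionary graph theory [15]. Our network resembles the funnel of that work, and weighted amplifiers appear in [17]. Those papers concern the fixation probability of an advantageous mutant, and stationary distributions on particular graphs are studied in [20]. We are not aware of an earlier construction whose stationary error is doubly exponentially small in the population size.

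In Section 5 we drop the assumption of a Condorcet winner. The standard goal is then a *von Neumann winner* [6], or maximal lottery [7]: a distribution that no arm beats with probability above $1/2$. Brandl and Brandt [4] showed that an urn process with duels and mutation approximates one when the urn is sufficiently large. For fixed accuracy, Theorem 5.1 gives a blind heuristic with $O(\log n)$ individuals. Theorem 5.2 shows that $\Omega((\log n)^{1/3})$ individuals are needed, however often duels are repeated. This does not follow from bounds on the support of approximately optimal strategies [1], because even a single individual has a stationary distribution of full support.

We first fix the model and our tools in Section 2. The proofs of Theorems 4.6 and 5.1 are in the appendix.

## 2 Methods and Tools

We write $[a..b]=\{a,\dots,b\}$. There are $n\ge2$ arms. Arm $i$ wins a duel against arm $j$ with probability $M(i,j)\in(0,1)$, where $M(i,j)+M(j,i)=1$. In particular, a duel between two copies of one arm is a fair coin flip. All duels are independent.

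For $p\in(0,1/2)$, we call $i^*$ a *Condorcet winner with error $p$* if $M(i^*,j)\ge1-p$ for all $j\ne i^*$. Throughout, $\delta=1/2-p$ and $r=p/(1-p)$.

**Definition 2.1 (Memoryless heuristic).** A memoryless heuristic has $\mu$ *cells*, which initially hold independent uniformly random arms. Each iteration consists of three steps.

1. A uniformly random arm is placed in one extra position, the *source*.
2. At most $q$ duels between the $\mu+1$ positions are performed, adaptively.
3. Each cell receives a copy of the arm in one of these positions.

Decisions may depend on fresh random bits, on which positions won in this iteration, and on which positions hold equal arms. They may not depend on the names of the arms or on earlier iterations. The design of the heuristic may depend on $n$ and $p$.

The heuristic is *blind* if it does not use the equalities. It is *well-mixed* if the cells are permuted uniformly at random after every iteration.

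Cell 1 is the output cell. We write $\pi$ for the limit of the time-averaged distribution of its arm. If the Markov chain of populations has a unique stationary distribution, then $\pi$ is its marginal on cell 1.

Our positive results for Condorcet winners use only the following blind heuristics with $q=1$. The (1+1) EA of [5] is the case of one cell that is always challenged by the source.

> **Algorithm 1: Network of (1+1) EAs**
>
> **Parameter:** a distribution $Q$ on $[0..\mu]\times[1..\mu]$.
>
> Choose $x_1,\dots,x_\mu\in[1..n]$ uniformly at random. Repeat forever:
> 1. Choose $x_0\in[1..n]$ uniformly at random.
> 2. Choose $(u,v)\sim Q$. We say that $u$ *challenges* $v$.
> 3. Replace $x_v$ by the winner of one duel between $x_u$ and $x_v$.

To cover reducible chains, we *restart* a chain from its initial distribution with probability $\kappa>0$ in each step. The restarted chain has a unique stationary distribution, which is the distribution of the original chain at a geometric time. As $\kappa\to0$, it tends to the time-averaged limit.

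The following perturbation bound is known [16]. The Markov chain tree theorem behind it was applied to finite memory by Leighton and Rivest [14].

**Lemma 2.2.** *Let $P,P'$ be transition matrices on $S$ states with $\alpha P\le P'\le\beta P$ entrywise, where $\alpha>0$. Suppose that some state is reachable from all states. Then the stationary distributions $\nu,\nu'$ satisfy, for all functions $f,g\ge0$,*

$$
\nu'(f)\,\nu(g)\le(\beta/\alpha)^{S-1}\,\nu(f)\,\nu'(g).
$$

*Proof.* By the tree theorem, $\nu(x)$ is proportional to the sum, over all spanning trees directed towards $x$, of the product of their $S-1$ transition probabilities. Passing to $P'$ multiplies each such sum by a factor between $\alpha^{S-1}$ and $\beta^{S-1}$. ∎

We also need a bound on the total movement of a martingale that has few states.

**Lemma 2.3.** *Let $(X_t)$ be a finite Markov chain that is almost surely absorbed and has at most $S$ non-absorbing states. Let $h\ge0$ satisfy $h(x)=\mathrm E[h(X_{t+1})\mid X_t=x]$ for all $x$. Then*

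$$
\mathrm E\sum_t|h(X_{t+1})-h(X_t)|\le 2S\,h(X_0).
$$

*Proof.* Fix a non-absorbing state $u$, and let $f(v)$ be the probability of reaching $u$ from $v$. By optional stopping, $h(v)\ge f(v)h(u)$. A step from $u$ to $v$ therefore decreases $h$ by at most $(1-f(v))h(u)$.

Let $e>0$ be the probability of never returning to $u$ after a visit. The negative part of a step from $u$ then has expectation at most $e\,h(u)$. The expected number of visits to $u$ is $f(X_0)/e$. So all steps from $u$ contribute at most $f(X_0)h(u)\le h(X_0)$ to the expected sum of negative parts. The positive parts have the same expectation. Summing over $u$ gives the claim. ∎

## 3 Stochastic Queries: Limits of Small Populations

Let $M_p$ be the matrix in which $i^*$ beats every other arm with probability exactly $1-p$ and all other duels are fair. The next theorem adapts the argument of Hellman and Cover [12] to populations.

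**Theorem 3.1.** *On $M_p$, every memoryless heuristic with $\mu$ cells and $q$ duels per iteration satisfies*

$$
\pi(i^*)\le\frac{1}{1+(n-1)\,r^{qE}},
$$

*where $E=(\mu+1)^\mu-1$ in general, $E=2^\mu-1$ if it is blind, and $E=\mu$ if it is blind and well-mixed.*

*Proof.* In each case, a summary of the population is a Markov chain with at most $E+1$ states.

- In general, record for each cell either that it holds $i^*$, or else the first cell that holds the same arm.
- For a blind heuristic, record the set of cells that hold $i^*$.
- For a blind and well-mixed heuristic, record the size of this set.

Let $P'$ be the restarted chain of summaries on $M_p$. Let $P$ be the same chain when all duels are fair. Under $M_p$, the probability of each duel outcome is between $2p$ and $2(1-p)$ times its fair value. Hence $(2p)^qP\le P'\le(2-2p)^qP$.

Let $f$ be the probability that cell 1 holds $i^*$ given the summary, and let $g=1-f$. With fair duels all arms are symmetric, so $\nu(f)=1/n$. Lemma 2.2 gives $\nu'(f)/\nu'(g)\le r^{-qE}/(n-1)$. Now let $\kappa\to0$. ∎

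For $q=1$, the well-mixed bound is approached by a Moran process with rare mutations.

**Proposition 3.2.** *Let $\mu\ge2$. Consider the network in which a uniformly random cell is challenged by the source with probability $s$, and by a uniformly random other cell otherwise. If $i^*$ is a Condorcet winner with error $p$, then $\pi(i^*)\ge 1/(1+(n-1)r^\mu)-o(1)$ as $s\to0$, uniformly in $M$.*

*Proof.* By symmetry, permuting the cells has no effect on $\pi$. If there are $k$ copies of $i^*$, their number increases with probability at least $u_k$ and decreases with probability at most $d_k$, where

$$
u_k=\tfrac{\mu-k}{\mu}(1-p)\Big(\tfrac{(1-s)k}{\mu-1}+\tfrac sn\Big),\qquad
d_k=\tfrac{k}{\mu}\,p\Big(\tfrac{(1-s)(\mu-k)}{\mu-1}+\tfrac{s(n-1)}n\Big).
$$

By flow balance, the stationary probabilities of $k+1$ and $k$ copies have ratio at least $u_k/d_{k+1}$. So the stationary number of copies dominates that of the birth–death chain with these probabilities. As $s\to0$, that chain concentrates on $\{0,\mu\}$, and the odds of state $\mu$ are

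$$
\frac{u_0}{d_\mu}\prod_{k=1}^{\mu-1}\frac{u_k}{d_k}\longrightarrow\frac{r^{-\mu}}{n-1}.\qquad∎
$$

## 4 Stochastic Queries: Networks of (1+1) EAs

We specify a network by giving each pair $(u,v)$ a rate, and we let $Q$ be proportional to the rates. For the analysis, each pair has an independent Poisson clock with its rate. This process in continuous time has the same stationary distributions as Algorithm 1, and each ring is one iteration.

### 4.1 The stationary distribution

The idea is recursive. Suppose that a fast part of the network favors the Condorcet winner among its inputs by a factor $R$. Add three slower cells that feed this part and are in turn overwritten by it. They behave like a population of size three in which the winner has fitness $R$. Such a population favors the winner by a factor $R^2$. Three further cells thus square the advantage. We settle for the power $3/2$, which leaves room for finite ratios between the speeds.

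**Definition 4.1 (Funnel).** Let $\theta_k=r^{(3/2)^k}$ and $T_0=1$. For $k\ge1$, let

$$
\lambda_k=\frac{\theta_{k-1}^2}{240\,T_{k-1}},\qquad s_k=\frac{\theta_{k-1}^2}{40},\qquad T_k=\frac{10^4\,T_{k-1}}{\theta_{k-1}^4}.
$$

The funnel $F_\ell$ consists of one cell called the *hub* and of layers $1,\dots,\ell$ with three cells each. Layer $\ell+1$ denotes its *input*, which is the source unless stated otherwise.

- The hub is challenged at rate $1/(1-p)$ by a uniformly random member of layer 1.
- Each cell of layer $k\le\ell$ is challenged at rate $2\lambda_k$. With probability $s_k$, the challenger is a uniformly random member of layer $k+1$. Otherwise it is the hub.

The total rate of a funnel is at most 3.

**Theorem 4.2.** *Let $\ell\ge0$, and let $i^*$ be a Condorcet winner with error $p$. In every stationary distribution of $F_\ell$, each of its $3\ell+1$ cells holds $i^*$ with probability at least*

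$$
\frac1{1+(n-1)\,r^{(3/2)^\ell}}.
$$

No assumption is made on the duels among the other arms. For $\ell=0$, this is the bound of [5].

For the proof, we trace the possible ancestors of a cell backwards in time, as in the duality of Harris [11]. This gives the following *particle process*.

- A particle on a hub sends, at rate 1, a particle to a uniformly random member of layer 1. In doing so, it disappears from the hub with probability $r$ and stays otherwise.
- A particle in layer $k$ jumps at rate $\lambda_k$. It goes to a uniformly random member of layer $k+1$ with probability $s_k$, and to the hub otherwise.
- Particles on the same cell merge. A particle that reaches the source is removed and counts as a *draw*.

**Lemma 4.3.** *Start with one particle on cell $v$, and let $N(t)$ be the number of draws up to time $t$. From any initial population, cell $v$ holds $i^*$ at time $t$ with probability at least $1-\mathrm E[(1-1/n)^{N(t)}]$.*

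*Proof.* We define a process of bits, all initially 0. The source always presents a fresh bit, which is 1 with probability $1/n$. A challenged layer cell copies the challenger's bit with probability $1/2$ and otherwise keeps its own. A challenged hub copies with probability $p$, keeps its bit with probability $p$, and takes the OR of both bits with probability $1-2p$.

If exactly one of the two bits is 1, the new bit is 1 with probability at most $1-p$. If $i^*$ takes part in a duel, it wins with probability at least $1-p$. We can therefore couple the two processes, iteration by iteration, so that every position with bit 1 holds $i^*$.

Now follow the bit of $v$ backwards from time $t$. At a copy, move to the challenger. At an OR, follow both positions. The reversed clocks are again Poisson clocks, so this is the particle process. The bit of $v$ is the OR of the $N(t)$ independent source bits that are reached. ∎

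An *exit* of a funnel is the event that a particle is sent to its input. A funnel can lose its last particle only at an exit. The next lemma shows that this is very unlikely.

**Lemma 4.4.** *Start the particle process of $F_k$ from any nonempty set of cells.*

1. *The expected time until the first exit is at most $T_k$.*
2. *Exits occur at rate at most $4/T_k$.*
3. *The first exit leaves $F_k$ empty with probability at most $\theta_k$.*

*Proof.* For $k=0$, all claims hold by definition. Let $k\ge1$, and abbreviate $\theta=\theta_{k-1}$, $T=T_{k-1}$, $\lambda=\lambda_k$ and $s=s_k$. We call layer $k$ the *outer layer* and the remaining cells the *inner part*. As long as no outer particle jumps, the inner part evolves as $F_{k-1}$. Each of its exits lands on an independent uniformly random outer cell.

An empty outer layer becomes occupied in expected time at most $T$. An occupied outer layer makes a jump in expected time at most $1/\lambda$. Each jump is an exit of $F_k$ with probability $s$. The first exit thus takes expected time at most $(T+1/\lambda)/s\le T_k$. The exit rate is at most $3\lambda s\le4/T_k$. This proves the first two claims.

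For the third, we say that a configuration has type $(j,\bullet)$ if it has $j$ outer particles and a nonempty inner part. It has type $(j,\circ)$ if the inner part is empty. With $a=0.8(1+\theta)/\theta^2$, define a potential $\psi$ as follows.

| Type | $\psi$ |
|---|---|
| $(1,\circ)$ | $0$ |
| $(0,\bullet)$ | $(1-\theta)a$ |
| $(1,\bullet)$ | $a$ |
| $(2,\circ)$ | $a+0.9$ |
| $(2,\bullet)$ | $a+0.9+0.4/\theta$ |
| $(3,\circ)$ and $(3,\bullet)$ | $a+1.8+0.4/\theta$ |

All these values lie in $[0,4/\theta^2]$. At the first exit of $F_k$ we stop. We then set $\psi=1/s$ if a particle remains in $F_k$, and $\psi=-(\theta^{-3/2}-1)/s$ otherwise. We divide time into rounds and show that $\psi$ has nonnegative drift in each round.

*Type $(1,\circ)$.* The round ends when the particle jumps. The expected new potential is

$$
-(\theta^{-3/2}-1)+0.8(1-s)(\theta^{-2}-1).
$$

This is nonnegative, since $0.8(1-s)\ge3/4$ and $y^{3/4}-1\le\frac34(y-1)$ for $y=\theta^{-2}$.

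*Types $(2,\circ)$, $(3,\circ)$ and $(3,\bullet)$.* The round ends at the next outer jump. With probability $s$, this is an exit that leaves a particle behind. Otherwise the new type is $(1,\bullet)$ in the first case and $(2,\bullet)$ in the other two. Let $\psi'$ be the potential of this new type, so that the current potential is $\psi'+0.9$. The expected new potential is $1+(1-s)\psi'\ge\psi'+0.9$, because $s\psi'\le0.1$.

*Types $(j,\bullet)$ with $j\le2$.* The round ends at the next exit of the inner part or at the next outer jump, whichever comes first. First ignore the outer jumps. By induction, the inner exit empties the inner part with probability at most $\theta$. Emptying it never increases $\psi$. So the drift is at least $0$ for $j=0$. For $j=1$ it is at least

$$
\frac23\Big(0.9+(1-\theta)\frac{0.4}{\theta}\Big)-\frac{\theta a}{3}=\frac1{15},
$$

and for $j=2$ it is at least

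$$
\frac{0.9}3-\frac{2\theta}{3}\cdot\frac{0.4}{\theta}=\frac1{30}.
$$

An outer jump cannot occur for $j=0$. For $j\in\{1,2\}$, it comes first with probability at most $2\lambda T=\theta^2/120$. The inner part is then still nonempty, so the new potential is nonnegative. Outer jumps therefore reduce the drift by at most $(\theta^2/120)(4/\theta^2)=1/30$.

Hence $\psi$ is a bounded submartingale with a nonnegative initial value, and it stops almost surely. Let $f$ be the probability that the first exit empties $F_k$. Optional stopping gives $(1-f)-f(\theta^{-3/2}-1)\ge0$. Thus $f\le\theta^{3/2}=\theta_k$. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.4 after every exit. The total number of draws $N(\infty)$ then dominates a geometric variable on $\{1,2,\dots\}$ with parameter $\theta_\ell$. Therefore

$$
\mathrm E\big[(1-1/n)^{N(\infty)}\big]\le\frac{\theta_\ell(1-1/n)}{1-(1-\theta_\ell)(1-1/n)}=\frac{(n-1)\theta_\ell}{1+(n-1)\theta_\ell}.
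$$

Use Lemma 4.3 with a stationary initial population, and let $t\to\infty$. ∎

Together with Section 3, this determines the required population size.

**Corollary 4.5.** *Let $\eta\in(0,1)$, and suppose that*

$$
K=\frac{\ln\big((n-1)(1-\eta)/\eta\big)}{\ln(1/r)}\ge1.
$$

*Let $\mu^*$ be the least number of cells with which a blind heuristic with $q=1$ guarantees $\pi(i^*)\ge1-\eta$ for every Condorcet winner with error $p$. Then*

$$
\log_2(K+1)\le\mu^*\le3\lceil\log_{3/2}K\rceil+1.
$$

*If the heuristic must also be well-mixed, then $\mu\ge K$ is necessary and $\mu>K$ is sufficient.*

For $n\ge3$, $\delta\le1/4$ and $\eta=1/n$, we have $K=\Theta(\log(n)/\delta)$ and hence $\mu^*=\Theta(\log\log n+\log(1/\delta))$. Testing arms for equality helps little: by Theorem 3.1, $\Omega(\log K/\log\log K)$ cells remain necessary.

### 4.2 The number of duels

A deep funnel reads its input so rarely that it misses most appearances of the Condorcet winner. We therefore chain several funnels. Each one holds the winner long enough for the next, slower one to notice it.

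**Theorem 4.6.** *Let $p\in(0,1/2)$, $\eta\in(0,1/2]$ and $\gamma\in(0,1]$. There is a network of (1+1) EAs with*

$$
O\Big(\log\frac2\gamma\cdot\log\frac{\log(n/\eta)}{\delta}\Big)
$$

*cells and a time $t_0\le n^{1+\gamma}(\delta\eta)^{-O(1)}$ with the following property. If $i^*$ is a Condorcet winner with error $p$, then for every initial population and every $t\ge t_0$, the output cell holds $i^*$ after $t$ duels with probability at least $1-\eta$. All implied constants are absolute.*

The proof is in Appendix A. For constant $p$ and $\eta$, the choice $\gamma=1/\log_2n$ gives $O(n)$ duels with $O((\log\log n)^2)$ cells. This time is optimal up to a constant factor, since $\Omega(n)$ iterations are needed just to sample $i^*$. We have not optimized the exponents of $\delta$ and $\eta$, and they are large.

## 5 Preferences without a Condorcet Winner

A distribution $\pi$ on the arms is an *$\varepsilon$-von Neumann winner* if $\sum_j\pi(j)M(i,j)\le1/2+\varepsilon$ for every arm $i$. By the minimax theorem, one exists for every $M$, even for $\varepsilon=0$. For $\varepsilon=1/2$ the condition is empty.

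**Theorem 5.1.** *For all $n$ and $\varepsilon\in(0,1/2)$, there is a blind heuristic with $q=1$ and $O(\log(n)/\varepsilon^2)$ cells whose distribution $\pi$ is an $\varepsilon$-von Neumann winner for every $M$.*

The proof is in Appendix B. It gives no bound on the convergence time.

With a Condorcet winner, sufficiently many repeated duels make a single cell succeed [5]. The next theorem shows that this remedy fails for general preferences.

**Theorem 5.2.** *For every $\varepsilon\in(0,1/2)$ there is a $c>0$ such that, for all sufficiently large $n$, some matrix $M$ has the following property. For every $q$, no memoryless heuristic with at most $c(\ln n)^{1/3}$ cells has an $\varepsilon$-von Neumann winner of $M$ as its distribution $\pi$.*

In the hard instance, the arms form levels that become rapidly rarer. A higher level usually beats a lower one, but a fixed random set of pairs is reversed, so repeating a duel does not reveal the levels. To distinguish an arm of level $k+1$ from one of level $k$, a heuristic must keep it while comparing it with many different arms of level at least $k$. It must find these arms with one cell fewer. In this way each level costs a cell.

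### 5.1 An idealized process

Let $\rho=(1-2\varepsilon)/10$. Unused cells may be added, so we assume $\mu=\lfloor c(\ln n)^{1/3}\rfloor\ge1$. Set

$$
S=(2\mu+2)^\mu\,3^{\mu^2},\qquad\Lambda=e^{2\mu/\rho},\qquad w=\lceil10\,S\Lambda\rho^{-\mu-1}\rceil.
$$

For fixed $\rho$ we have $\ln w=O(\mu^2)$. We can thus choose $c$ so that $w^{\mu+1}\le n^{1/10}$.

There are levels $0,\dots,\mu+1$. Level $a\ge1$ contains $w^{\mu+1-a}\lfloor n/(2w^{\mu+1})\rfloor$ arms, and level 0 contains the rest. The fraction $\nu(a)$ of arms in level $a$ satisfies $\nu(a+1)\le\nu(a)/w$.

For each pair of distinct arms, one will *dominate* the other, and it wins their duel with probability $1-\rho$. The *profile* of an arm of level $a$ is the function

$$
f_a(b)=\begin{cases}1-\rho,&b<a,\\ 1/2,&b=a,\\ \rho,&b>a.\end{cases}
$$

It is the probability of dominating an arm of level $b$.

A *configuration* records the level of the arm in each cell. For every two cells, it also records whether their arms are equal and, if not, which one dominates. The decisions of a heuristic depend only on the equalities and dominations, whatever $q$ is.

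The *idealized process* is the following Markov chain on configurations.

- Before each iteration, the process is stopped with probability $\kappa$.
- The source equals each of the distinct arms in the population with probability $1/n$.
- With the remaining probability, the source is a *newborn* whose level $b$ is drawn from $\nu$. Each arm in the population dominates it independently, with the probability given by that arm's profile at $b$.

For the induction, we may *mark* a nonempty set $Z$ of distinct arms in the initial configuration. A marked arm carries a name in place of a level, and it has an arbitrary fixed profile with values in $[\rho,1-\rho]$. Even with marks, there are at most $S$ configurations.

A *$Z$-run* lasts until the process is stopped or some member of $Z$ is no longer in the population. Its *result* consists of the final configuration and of whether the process was stopped.

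**Lemma 5.3.** *Let $k=\mu-|Z|$. If the profile of one marked arm is changed only at levels greater than $k$, then the probability of each result of the $Z$-run changes by a factor of at most $\Lambda$.*

*Proof.* We use induction on $k$. Interpolate linearly between the two profiles, with a parameter in $[0,1]$, and fix a result. At a given value of the parameter, let $(X_t)$ be the run, with the results as absorbing states. Let $h(x)$ be the probability of the fixed result from state $x$, and let $h_0=h(X_0)$. It suffices to show that the derivative with respect to the parameter satisfies

$$
|h_0'|\le(2\mu/\rho)\,h_0. \tag{2}
$$

Grönwall's inequality then gives the factor $\Lambda$.

*Step 1: a formula for the derivative.* The parameter affects only the relation between the marked arm and each newborn. Let $\xi_t$ be the logarithmic derivative of the probability of that relation in the step from $X_t$ to $X_{t+1}$. Set $\xi_t=0$ if this step has no newborn. Then $|\xi_t|\le1/\rho$ and $\mathrm E[\xi_t\mid X_t]=0$. Moreover, $\xi_t=0$ if the newborn has level at most $k$.

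Differentiating the equations $h(x)=\mathrm E[h(X_{t+1})\mid X_t=x]$ gives $h_0'=\mathrm E\sum_t\xi_t\,h(X_{t+1})$. From now on, sums run over the steps that have a newborn. Let $\sigma(t)\ge t+1$ be the first time at which this newborn is absent from the population or the run has ended. By optional stopping and $\mathrm E[\xi_t\mid X_t]=0$,

$$
h_0'=\mathrm E\sum_t\xi_t\big(h(X_{\sigma(t)})-h(X_t)\big).
$$

Let $g_t=h(X_{\sigma(t)})$ if the newborn is absent at time $\sigma(t)$, and let $g_t=0$ otherwise. At most $\mu$ newborns are present at the end of the run, so

$$
\mathrm E\sum_t\big|h(X_{\sigma(t)})-g_t\big|\le\mu h_0. \tag{3}
$$

Let $W_b$ be the expected sum of $|g_t-h(X_t)|$ over the newborns of level $b$. We obtain

$$
\rho\,|h_0'|\le\mu h_0+\sum_{b>k}W_b. \tag{4}
$$

*Step 2: high levels behave like level $k$.* We claim that, for $b>k$,

$$
W_b\le\frac{\nu(b)}{\nu(k)}\,\rho^{-\mu}\Lambda\,W_k. \tag{5}
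$$

Condition on $X_t$. Fix the relations of the newborn to the population, and fix the decision of the heuristic in this iteration. These data occur with a newborn of level $b$ at most $\rho^{-\mu}\nu(b)/\nu(k)$ times as often as with one of level $k$.

If the data imply $\sigma(t)=t+1$, then $g_t$ does not depend on the level of the newborn. For $k=0$ this is the only case, since the cells cannot hold $\mu+1$ distinct arms.

Otherwise, the newborn $y$ and all of $Z$ are present at time $t+1$. Mark $y$. The period from $t+1$ to $\sigma(t)$ is a $(Z\cup\{y\})$-run. The quantity $|g_t-h(X_t)|$ is a nonnegative function of its result, and this function does not depend on the level of $y$. The profiles $f_b$ and $f_k$ differ only at levels greater than $k-1$. By induction, the expectation of the function changes by a factor of at most $\Lambda$. This proves (5).

*Step 3: level $k$ contributes a bounded amount.* Each step of the run lies in at most $\mu+1$ of the intervals $[t,\sigma(t)]$. The triangle inequality, (3) and Lemma 2.3 give

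$$
W_k\le\mu h_0+(\mu+1)\,2S\,h_0\le5\mu S\,h_0.
$$

Since $\sum_{b>k}\nu(b)\le2\nu(k)/w$, inequality (5) yields $\sum_{b>k}W_b\le10\mu S\Lambda\rho^{-\mu}h_0/w\le\mu h_0$. With (4), this proves (2). ∎

**Corollary 5.4.** *Start the idealized process with no arm of level $\mu+1$. When it is stopped, cell 1 holds an arm of level $\mu+1$ with probability at most $\rho/10$.*

*Proof.* Let $R_b$ be the probability that cell 1 finally holds a newborn of level $b$. Decompose this event by the step in which that arm was born, and compare the levels $\mu+1$ and $\mu$ as in Step 2. Their profiles differ only at levels greater than $\mu-1$. So Lemma 5.3 applies with this arm as the only marked one. It gives $R_{\mu+1}\le\rho^{-\mu}\Lambda R_\mu/w\le\rho/10$. ∎

### 5.2 From the idealized process to a fixed matrix

*Proof of Theorem 5.2.* Choose the dominations independently for all pairs of arms, according to the profiles. Fix at most $\mu$ distinct arms, a level, and a pattern of relations to these arms. The number of other arms with this level and pattern is binomial. For large $n$, its mean is at least $(n\nu(\mu+1)-\mu)\rho^\mu\ge n^{3/4}$.

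By the Chernoff bound, its relative deviation from the mean exceeds $n^{-1/4}$ with probability at most $2\exp(-n^{1/4}/3)$. There are only $\exp(O(\log^2n))$ choices of arms, level and pattern. We fix dominations for which no such deviation occurs. This defines $M$.

From every population, the probability of moving to any given configuration is now within a factor $1\pm2n^{-1/4}$ of its idealized value. The factor 2 absorbs the exclusion of the at most $\mu$ present arms from their levels.

Fix an initial population with no arm of level $\mu+1$, and restart the true chain there with probability $\kappa$. Project its stationary distribution to configurations. The projection is stationary for the matrix obtained by averaging the true transition probabilities over the populations of each configuration, with their stationary weights. For configurations of weight zero, use the idealized transitions.

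This matrix is entrywise within a factor $1\pm2n^{-1/4}$ of the restarted idealized chain. Since $S\le n^{1/10}$, Lemma 2.2 with $g=1$ shows that the stationary probabilities differ by a factor of at most 2 for large $n$. By Corollary 5.4, cell 1 holds an arm of level $\mu+1$ with probability at most $\rho/5$.

Let $\kappa\to0$. A random initial population contains an arm of level $\mu+1$ with probability at most $\mu/w\le\rho/10$. Hence $\pi$ gives mass at most $\rho$ to that level.

Every arm of a lower level is dominated by at least a $1-2\rho$ fraction of level $\mu+1$. A uniformly random arm of level $\mu+1$ therefore beats $\pi$ with probability at least

$$
(1-\rho)(1-2\rho)(1-\rho)\ge1-4\rho>\tfrac12+\varepsilon.
$$

Some fixed arm does at least as well. ∎

## 6 Conclusion

The weakness of the (1+1) EA in Dueling Bandits can be repaired without counters, pheromones or repeated duels. For constant noise, a network of $\Theta(\log\log n)$ copies of the same algorithm retains the Condorcet winner, and no blind heuristic with one duel per iteration can use asymptotically fewer individuals. The saving comes from population structure, since a blind well-mixed population must be exponentially larger. General preferences require $(\log n)^{\Theta(1)}$ individuals at fixed accuracy, whatever the structure and however often duels are repeated.

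Three questions remain open. We do not know the best base of the exponential in Theorem 4.2. We do not know whether $O(\log\log n)$ cells and $O(n)$ duels can be achieved together. Finally, the exponents $1/3$ and $1$ in Section 5 do not match.

## A Proof of Theorem 4.6

**Size and speed of one funnel.** For an integer $m\ge2$, let $\ell=\ell(m)$ be minimal with $\theta_\ell\le1/(9m^4)$. Suppose that $\ell\ge1$. Minimality and $\ln(1/r)\ge4\delta$ give

$$
(3/2)^{\ell-1}\le\frac{\ln(9m^4)}{4\delta},\qquad
T_\ell=10^{4\ell}\prod_{k<\ell}\theta_k^{-4}\le10^{4\ell}\,\theta_{\ell-1}^{-12}\le10^{4\ell}(9m^4)^{12}.
$$

Hence there is an absolute integer $C\ge1$ with $m^3T_{\ell(m)}\le(m/\delta)^C$ for all $m\ge2$.

**The network.** Set

$$
D=\lceil n\ln(4/\eta)\rceil,\qquad m_1=\lceil2^{C+4}n^{\gamma/C}/\eta\rceil,\qquad m_{i+1}=m_i\lfloor m_i^{1/C}\rfloor.
$$

Then $m_{i+1}\ge2m_i$ and $m_{i+1}\ge m_i^{1+1/(2C)}$. Let $j$ be minimal with $m_1\cdots m_j\ge D$. Since $\ln D=O(\ln(m_1)/\gamma)$, we have $j=O(\log(2/\gamma))$.

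Let $k_i=m_i$ for $i<j$, and let $k_j=\lceil D/(m_1\cdots m_{j-1})\rceil\le m_j$. Thus $D\le k_1\cdots k_j\le2D$. Define

$$
L_0=(m_1/\delta)^C,\qquad L_i=k_i(1+1/m_i)L_{i-1}.
$$

By induction, $L_{i-1}\ge(m_i/\delta)^C$ for all $i\le j$.

Stage $i$ of the network is a copy of $F_{\ell(m_i)}$. We divide all its rates by a common factor, chosen so that Lemma 4.4 holds with $T^{(i)}=L_{i-1}/m_i^2$ in place of $T_{\ell(m_i)}$. This factor is at least $m_i$. The input of stage 1 is the source, and the input of stage $i>1$ is the hub of stage $i-1$. The output cell is the hub of stage $j$.

The total rate is at most $\sum_i3/m_i\le1$. Since $m_j\le\max(m_1,D^2)$, each stage has $O(\log(\log(n/\eta)/\delta))$ cells. This gives the claimed size. The proof of Lemma 4.3 applies unchanged. An exit of stage $i>1$ now places a particle on the hub of stage $i-1$.

**One stage.** Start with a particle on the hub of stage $i$. Wait for an exit, then pause for time $L_{i-1}$, and repeat this $k_i$ times. We abandon the procedure if the stage becomes empty.

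By Lemma 4.4, the expected total waiting time is at most $k_iT^{(i)}$. By Markov's inequality, it exceeds $m_ik_iT^{(i)}=k_iL_{i-1}/m_i$ with probability at most $1/m_i$.

The exits divide time into periods. In expectation, at most $1+4L_i/T^{(i)}\le9m_i^3$ periods begin by time $L_i$. Each ends by emptying the stage with conditional probability at most $1/(9m_i^4)$. So the stage is emptied by time $L_i$ with probability at most $1/m_i$.

Thus, with probability at least $1-2/m_i$, there are $k_i$ exits that are followed by disjoint intervals of length $L_{i-1}$ within $[0,L_i]$.

**All stages.** Let $z_i$ be the probability that a particle on the hub of stage $i$ leads to a draw with bit 1 within time $L_i$. Set $z_0=1/n$. The particles in stage $i$ do not depend on the clocks of the lower stages, and those clocks are independent on disjoint intervals. Following only the descendants of the selected exits, we obtain

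$$
z_i\ge(1-2/m_i)\big(1-(1-z_{i-1})^{k_i}\big).
$$

The function $z\mapsto1-(1-z)^k$ is increasing and concave, and it vanishes at 0. Induction therefore gives

$$
z_j\ge\prod_{i\le j}\Big(1-\frac2{m_i}\Big)\cdot\big(1-(1-1/n)^{k_1\cdots k_j}\big)\ge\Big(1-\frac4{m_1}\Big)\Big(1-\frac\eta4\Big)\ge1-\frac\eta2.
$$

**Discrete time.** Let $z(t)$ be the probability that the output bit is 1 after $t$ iterations. The updates are independent, identically distributed monotone maps, and the initial state is minimal. Hence $z(t)$ is nondecreasing.

The expected number of iterations by time $L_j$ is at most $L_j$. So $1-\eta/2\le z(t)+L_j/t$, and $z(t)\ge1-\eta$ for all $t\ge t_0=2L_j/\eta$. Finally, $L_j\le2De^{2/m_1}L_0\le4DL_0$, which gives $t_0\le n^{1+\gamma}(\delta\eta)^{-O(1)}$. ∎

## B Proof of Theorem 5.1

The proof combines the rare-mutation limit of the Moran process [8, 19] with a potential argument in the style of Grigoriadis and Khachiyan [10].

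**The heuristic.** Let $b=\lceil8\ln(n)/\varepsilon\rceil$ and $m=\lceil8b/\varepsilon\rceil$. The population consists of a *nursery* of $b$ cells and an *archive* $x_1,\dots,x_m$, which includes the output cell. Each iteration performs one of three operations.

1. With probability $s'$, copy a random nursery cell to a random archive cell.
2. With probability $s$, copy the source to a random nursery cell.
3. Otherwise, choose distinct random nursery cells $u,v$, and let $u$ duel a random archive cell. If $u$ wins, copy it to $v$. If it loses, copy it to $v$ with probability $1/2$.

This heuristic is blind and has $q=1$. Let $A(i,j)=2M(i,j)-1$, which is skew-symmetric. Define

$$
u_i=\frac1m\sum_{c}A(i,x_c),\qquad f_i=3+u_i\in[2,4],\qquad g=\max_iu_i.
$$

The values $u_{x_c}$ sum to zero, so $g\in[0,1]$. In operation 3, arm $i$ is copied with probability $f_i/4$.

**The nursery.** Freeze the archive. For $s>0$, the nursery is an irreducible chain. Without mutation, it almost surely reaches a state in which all its arms are equal. As $s\to0$, its stationary distribution therefore concentrates on these states. The limit is stationary for the chain that moves from $j$ to $i$ with probability $\phi_{ij}/n$, where $\phi_{ij}$ is the probability that one copy of $i$ displaces $b-1$ copies of $j$ [8].

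The gambler's ruin formula gives $\phi_{ij}/\phi_{ji}=(f_i/f_j)^{b-1}$. By detailed balance, the limit distribution is $y_i=f_i^{b-1}/\sum_jf_j^{b-1}$.

Now take stationary distributions of the whole heuristic, and let first $s'\to0$ and then $s\to0$. After the first limit, the nursery is stationary conditional on the archive. After the second, a nursery cell has conditional distribution $y$. All copying probabilities lie in $[1/2,1]$, and they depend continuously on $M$. So the same holds along any convergent sequence of matrices. By compactness, it suffices to prove the claim with $\varepsilon/2$ for every such limit. One choice of $s$ and $s'$ then works for all $M$.

**The archive.** Let $V=\ln\sum_if_i^b$. Only operation 1 changes $V$. In stationarity, the expected change of $V$ in this operation is therefore zero, and this remains true in the limit.

Replacing $x_c$ by an arm $j$ changes $f_i$ by $\Delta_i=(A(i,j)-A(i,x_c))/m$. Since $|\Delta_i|/f_i\le1/m$ and $b\le m$,

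$$
(f_i+\Delta_i)^b\le f_i^b\big(1+b\Delta_i/f_i+b^2/m^2\big).
$$

Given the archive, $\mathrm E[\Delta_i]=((Ay)_i-u_i)/m$. Skew-symmetry gives $\sum_if_i^{b-1}(Ay)_i=0$. Using $\ln(1+z)\le z$ and $u_i=f_i-3$, we find that the conditional expected change of $V$ is at most

$$
\frac bm\Big(-1+\frac{3\sum_if_i^{b-1}}{\sum_if_i^b}+\frac bm\Big).
$$

By Hölder's inequality,

$$
\frac{3\sum_if_i^{b-1}}{\sum_if_i^b}\le\frac{3n^{1/b}}{\max_if_i}=\frac{3n^{1/b}}{3+g}\le n^{1/b}\Big(1-\frac g4\Big).
$$

Taking expectations gives

$$
1-\frac{\mathrm E[g]}4\ge n^{-1/b}\Big(1-\frac bm\Big)\ge1-\frac{\ln n}b-\frac bm\ge1-\frac\varepsilon4.
$$

Thus $\mathrm E[g]\le\varepsilon$. The archive cells are exchangeable, so every arm $i$ beats $\pi$ with probability $(1+\mathrm E[u_i])/2\le1/2+\varepsilon/2$ in the limit. ∎
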